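\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cy}{Corollary}
\newtheorem{pn}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\hM}{\widehat M}
\newcommand{\hU}{\widehat U}
\newcommand{\hG}{\widehat G}
\newcommand{\hg}{\widehat g}
\newcommand{\hv}{\widehat v}
\newcommand{\hth}{\widehat\theta}
\newcommand{\uFG}{\widehat u_{\mathrm{FG}}}
\newcommand{\uD}{\widehat u_{\mathrm{1D}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\calE}{\mathcal E}

\begin{document}
\title{A Short Proof of Consistency for\\ Model-free Envelope Dimension Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An envelope is the smallest reducing subspace of a covariance matrix that contains a parameter of interest, and its dimension has to be chosen from the data. Zhang and Mai proposed two model-free criteria for this purpose, called FG and 1D. We derive their main theorem, the consistency of the FG criterion, from one Schur complement identity evaluated at the true envelope. The proof needs no quasi-likelihood, no Taylor expansion and no convergence result for an estimated subspace. It covers their whole setting, under a condition that we show to be necessary. For the 1D criterion, we show by a $2\times2$ example that the companion theorem is false as stated. We then prove it directly for exactly those parameters for which it holds; the exceptions form a null set.

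\medskip\noindent\textbf{Key Words:} Envelope models; Information criterion; Schur complement; Selection consistency.
\end{abstract}

\section{Introduction}

Envelopes reduce the variance of a multivariate estimator by discarding directions that carry no information about its target. They originate in the work of \citet{CLC} on multivariate linear regression. \citet{CZa} extended them to any parameter $\theta$ with a $\sqrt n$-consistent estimator $\hth$. In that framework the inputs are an estimated covariance matrix $\hM$, the matrix $\hU=\hth\hth\T$, and the envelope dimension $u$.

\citet{ZM} proposed to choose $u$ by adding a BIC-type penalty to the envelope objective function, minimized either over the full Grassmannian (FG) or one direction at a time (1D). Their Theorem 1 states that the FG choice is consistent without distributional assumptions, and their Theorem 2, whose proof builds on the first, states the same for the 1D choice. (We follow the arXiv version throughout.) To prove Theorem 1 they express the objective as a profiled quasi-likelihood and expand it to second order between the fits of dimensions $u$ and $k>u$. This requires both fits to be $\sqrt n$-consistent. At dimension $u$ that is imported from \citet{CZb}. At larger dimensions it is more delicate, because the population minimizer is in general not unique. \citet{Eck} later used both theorems to construct weighted envelope estimators.

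In this paper we avoid studying the fits. After a shift by a constant, the sample objective is nonnegative at every subspace, and at the true envelope it is bounded by a sum of squared estimation errors. A dimension larger than $u$ can therefore gain only $O_p(n^{-1})$, which is less than the penalty it pays.

There are three contributions. The first is the resulting proof of FG consistency, which occupies Appendices~\ref{app:lem1} and~\ref{app:thm1}. The second is the exact range of that theorem. Its original statement mentions only $\sqrt n$-consistency of $\hM$ and $\hU$, while the form $\hU=\hth\hth\T$ is supplied by the setting and used in the proof. With that form dropped altogether, the statement is false. We replace it by a weaker condition that is necessary and sufficient. The third concerns the 1D theorem, which can fail even when $\hU=\hth\hth\T$. We prove a corrected version, together with the convergence rate of the algorithm on which it depends. The proof of FG consistency uses nothing from the second and third parts.

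Several ingredients come from earlier work. Treating small and large dimensions separately is the standard plan for information criteria \citep{Nishii,SW}. \citet{NH} carry it out for factor analysis, where they avoid unidentified parameters by working with covariance matrices. The lower bound for the population envelope objective and its equality case are known \citep{CHS,CZb,ZM}. Closest to our argument is the supplement of \citet{EC}. For the normal linear model, they compare each fitted envelope with the full model, which amounts to our shift, and then apply Wilks' theorem. We replace that asymptotic step by an explicit bound at a nonrandom subspace.

\section{Review of envelopes and the selection criteria}\label{sec:review}

The dimension $p$ is fixed. The matrices $M>0$ and $U\ge0$, and their estimators $\hM>0$ and $\hU\ge0$, are symmetric and $p\times p$. An estimator is $\sqrt n$-consistent if its error is $O_p(n^{-1/2})$. For a semi-orthogonal $G\in\mathbb R^{p\times k}$, $0\le k\le p$, we write $G_0$ for a matrix that makes $(G,G_0)$ orthogonal. Empty determinants equal one and empty sums equal zero.

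\begin{defi}[Reducing subspace]
The subspace $\spn(G)$ reduces $M$ if $G\T MG_0=0$, that is, if it is invariant under $M$.
\end{defi}

\begin{defi}[Envelope]
The envelope $\calE=\calE_M(U)$ is the smallest subspace that reduces $M$ and contains $\spn(U)$. Its dimension is denoted by $u$.
\end{defi}

We reserve $\Gamma\in\mathbb R^{p\times u}$ for a semi-orthogonal basis of $\calE$, so that $\Gamma\T M\Gamma_0=0$ and $U\Gamma_0=0$. The envelope objective function is
\[
J(G)=\log|G\T MG|+\log|G\T(M+U)^{-1}G|,
\]
and $J_n$ is the same function computed from $(\hM,\hU)$. Let $\widehat\Gamma_k$ minimize $J_n$ over the semi-orthogonal $p\times k$ matrices, and put $\rho_n^2=\log(n)/n$. Given a constant $C>0$, the FG selection $\uFG$ is any minimizer of
\begin{equation}\label{FG}
\mathcal I_n(k)=J_n(\widehat\Gamma_k)+Ck\rho_n^2,\qquad k=0,\dots,p.
\end{equation}

The 1D algorithm of \citet{CZb} builds an orthonormal basis sequentially. Given $G_k=(g_1,\dots,g_k)$ with completion $G_{0k}$, where $0\le k<p$, it forms $M_k=G_{0k}\T MG_{0k}$ and $U_k=G_{0k}\T UG_{0k}$, finds a unit vector $w$ minimizing
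\[
\phi_k(w)=\log(w\T M_kw)+\log\{w\T(M_k+U_k)^{-1}w\},
\]
and sets $g_{k+1}=G_{0k}w$. Write $v_k$ for the minimum value. The choice of completion is immaterial, but there may be ties among minimizers. We call any possible output $(g_1,\dots,g_p)$ a \emph{path} for $(M,U)$. Hats denote the quantities along an arbitrary path for $(\hM,\hU)$. The 1D selection $\uD$ is any minimizer of
\begin{equation}\label{1D}
\mathcal I_n^{\mathrm{1D}}(k)=\sum_{j=0}^{k-1}\hv_j+Ck\rho_n^2,\qquad k=0,\dots,p.
\end{equation}

In the setting of \citet{ZM}, $U=\theta\theta\T$ and $\hU=\hth\hth\T$, where $\hth$ is $\sqrt n$-consistent for $\theta\in\mathbb R^{p\times q}$. Then $\Gamma_0\T\hth=\Gamma_0\T(\hth-\theta)=O_p(n^{-1/2})$, so $\Gamma_0\T\hU\Gamma_0=O_p(n^{-1})$. We need only the weaker condition
\begin{equation}\label{cond}
\Gamma_0\T\hU\Gamma_0=o_p(\rho_n^2).
\end{equation}
For the same reason, \eqref{cond} holds for $\hU=\hth\widehat W\hth\T$ with $\widehat W=O_p(1)$. This includes the response, partial, predictor and generalized linear model estimators in their Table 1. It also holds for the Wishart matrices in their simulations, for which $\hU\Gamma_0=0$.

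\section{Consistency of Envelope Dimension Selection}

\subsection{A determinant identity for the objective function}

Define the shifted objective
\[
D(G)=J(G)+\log|M+U|-\log|M|,
\]
and the matrices
\[
K=G_0\T MG(G\T MG)^{-1}G\T MG_0,\qquad S=G_0\T MG_0-K,\qquad R=G_0\T UG_0+K.
\]
Here $S>0$ is a Schur complement of $M$. Both terms of $R$ are positive semidefinite. The first measures the failure of $\spn(G)$ to contain $\spn(U)$, and the second its failure to reduce $M$.

\begin{lem}\label{lem:det}
For every semi-orthogonal $G\in\mathbb R^{p\times k}$ we have $D(G)=\log|I+S^{-1}R|$, and
\begin{equation}\label{bounds}
0\le\log\{1+\tr(S^{-1}R)\}\le D(G)\le\tr(S^{-1}R).
\end{equation}
If $k<u$, then $D(G)>0$.
\end{lem}

The identity and the bounds hold for any pair of matrices $M>0$, $U\ge0$. They therefore apply to the sample versions $D_n$, $\widehat K$, $\widehat S$ and $\widehat R$.

\subsection{Selection by full Grassmannian optimization}

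\begin{thm}\label{thm:FG}
Let $\hM$ and $\hU$ be $\sqrt n$-consistent. Suppose that $\hU=\hth\hth\T$ with $\hth$ $\sqrt n$-consistent or, more generally, that \eqref{cond} holds. Then $\Pr(\uFG=u)\to1$ for every $C>0$.
\end{thm}

The proof bounds the criterion from above only at $k=u$. At the other dimensions it uses lower bounds that hold for all subspaces. Exact optimization is thus unnecessary, although \citet{ZM} suggest that the FG criterion must be paired with the FG estimator.

\begin{cy}\label{cy:plug}
Theorem~\ref{thm:FG} remains true if the $\widehat\Gamma_k$ in \eqref{FG} are replaced by any random semi-orthogonal $\widetilde\Gamma_k\in\mathbb R^{p\times k}$ such that $\Gamma_0\T\widetilde\Gamma_u=O_p(n^{-1/2})$.
\end{cy}

\subsection{Selection by the 1D algorithm}

The next lemma describes one step of the algorithm.

\begin{lem}\label{lem:step}
Let $A>0$ and $V\ge0$. Let $w$ minimize $\log(w\T Aw)+\log\{w\T(A+V)^{-1}w\}$ over unit vectors, let $v$ be the minimum value, and put $a=w\T Aw$. Then
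\begin{gather}
-w\T Vw/a\;\le\; v\;\le\;-\tr(V)/\tr(A+V),\label{stepbounds}\\
\{(A-aI)^2+a^2(e^{-v}-1)I\}\,w=V(2aI-A)\,w.\label{stat}
\end{gather}
\end{lem}

By \eqref{stepbounds}, $v_k<0$ exactly when $U_k\ne0$. The proof in \citet{ZM} relies on this being the case for all $k<u$. However, a path can capture $\spn(U)$ before it has filled the envelope (Section~\ref{ex:path}). The property must therefore be assumed.

\begin{defi}[Regular pair]
The pair $(M,U)$ is regular if $U_k\neq0$ for all $k<u$ along every path for $(M,U)$.
\end{defi}

\begin{thm}\label{thm:1D}
If $(M,U)$ is regular then, under the hypotheses of Theorem~\ref{thm:FG}, $\Gamma_0\T\hG_u=O_p(n^{-1/2})$ and $\Pr(\uD=u)\to1$ for every $C>0$. If $(M,U)$ is not regular then, even for $\hM=M$ and $\hU=U$, there is a path on which $\uD<u$ for all $C>0$ and $n\ge2$.
\end{thm}

\subsection{Role of the two conditions}

Theorem~\ref{thm:1D} shows that regularity cannot be dropped. Condition \eqref{cond} cannot be weakened either.

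\begin{pn}\label{pn:nec}
Let $\hM$ and $\hU$ be $\sqrt n$-consistent. If $\Pr(\uFG=u)\to1$ for every $C>0$, then \eqref{cond} holds. For a regular pair, the same is true with $\uD$ in place of $\uFG$.
\end{pn}

Regularity holds for almost all values of the usual envelope parameters $\Omega=\Gamma\T M\Gamma$ and $\eta=\Gamma\T\theta$.

\begin{pn}\label{pn:gen}
Every pair with $\operatorname{rank}(U)=u$ is regular. For all $u,q\ge1$ there is a Lebesgue null set $Z_u$ of pairs $(\Omega,\eta)$, with $\Omega>0$ of order $u$ and $\eta\in\mathbb R^{u\times q}$, such that $(M,\theta\theta\T)$ is regular whenever $(\Gamma\T M\Gamma,\Gamma\T\theta)\notin Z_u$.
\end{pn}

\section{Examples}

\subsection{An unrestricted estimator of $U$}

Let $M=\hM=I_p$, $U=0$ and $\hU=n^{-1/2}I_p$. Both estimators are $\sqrt n$-consistent and $u=0$, but \eqref{cond} fails. The criteria \eqref{FG} and \eqref{1D} both equal $k\{C\rho_n^2-\log(1+n^{-1/2})\}$, so both select $p$ for all large $n$. Thus $\sqrt n$-consistency of the two matrices is not enough by itself.

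\subsection{A path that captures $U$ too early}\label{ex:path}

Let
\[
M=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \theta=\begin{pmatrix}3\\0\end{pmatrix},\qquad U=\theta\theta\T.
\]
Since $\theta$ is not an eigenvector of $M$, we have $u=2$. Put $f=\exp(\phi_0)$. For a unit vector $w=(x,y)\T$ we have $2+2xy\ge1$, and hence
\[
21f(w)=(2+2xy)(2-2xy+9y^2)=4-4x^2y^2+9y^2(2+2xy)\ge4+5y^2.
\]
As $21f(e_1)=4$ for $e_1=(1,0)\T$, the first direction is $g_1=\pm e_1$. Therefore $U_1=0$, and the pair is not regular.

Sampling error does not remove the problem. Take any $\sqrt n$-consistent $\hM$ and $\hth$, let $\hU=\hth\hth\T$, and write $\hg_1=(x,y)\T$ with $x\ge0$, so that $\|\hg_1-e_1\|\le2|y|$. The sample version $\widehat f$ differs from $f$ by a quartic polynomial with coefficients $O_p(n^{-1/2})$. Since $\hg_1$ minimizes $\widehat f$,
\[
5y^2/21\le f(\hg_1)-f(e_1)\le(f-\widehat f)(\hg_1)-(f-\widehat f)(e_1)=O_p(n^{-1/2})\,|y|.
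\]
So $y$, and with it $\hg_2\T\hth$, is $O_p(n^{-1/2})$. Then $\hv_1=O_p(n^{-1})$ by \eqref{stepbounds}, while $\hv_0\to\log(4/21)<0$ in probability. Hence $\Pr(\uD=1)\to1$ for every $C>0$, although $u=2$.

\appendix
\section*{Appendix}

\section{Some matrix facts}

The block formulas for determinants and inverses \citep[Sections 0.7 and 0.8]{HJ}, applied in the basis $(G,G_0)$, give for any $A>0$
\begin{equation}\label{schur}
|G\T A^{-1}G|\,|A|=|G_0\T AG_0|,\qquad |M|=|G\T MG|\,|S|,\qquad S^{-1}=G_0\T M^{-1}G_0.
\end{equation}

The next two facts are not needed for Theorem~\ref{thm:FG}. Let $\|\cdot\|$ be the Frobenius norm, and let $G$ be semi-orthogonal with $u$ columns. Then
\begin{equation}\label{angle}
\|\Gamma\T G_0\|=\|\Gamma_0\T G\|,\qquad
\bigl|\,\|\hU^{1/2}G_0\|-\|\hU^{1/2}\Gamma_0\|\,\bigr|\le\|\hU^{1/2}\|\,\|\Gamma_0\T G\|.
\end{equation}
In the equality, both sides have square $u-\|\Gamma\T G\|^2$. For the inequality, multiply $G_0=\Gamma_0(\Gamma_0\T G_0)+\Gamma(\Gamma\T G_0)$ by $\hU^{1/2}$, use the triangle inequality, and then exchange the roles of $G$ and $\Gamma$.

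\section{Proof for Lemma \ref{lem:det}}\label{app:lem1}

\begin{proof}
By \eqref{schur} with $A=M+U$,
\[
e^{D(G)}=\frac{|G\T MG|\,|G_0\T(M+U)G_0|}{|M|}=\frac{|S+R|}{|S|}=\prod_i(1+x_i),
\]
where the $x_i\ge0$ are the eigenvalues of $S^{-1/2}RS^{-1/2}$. The inequalities $1+\sum x_i\le\prod(1+x_i)\le\exp(\sum x_i)$ give \eqref{bounds}. If $D(G)=0$, then $R=0$, so $UG_0=0$ and $G\T MG_0=0$. In that case $\spn(G)$ contains $\spn(U)$ and reduces $M$, which forces $k\ge u$.
\end{proof}

\section{Proof for Theorem \ref{thm:FG}}\label{app:thm1}

\begin{proof}
Let $d_k$ be the minimum of $D_n$ over the semi-orthogonal $p\times k$ matrices. Since $D_n-J_n$ depends on neither $G$ nor $k$, the selection $\uFG$ minimizes $d_k+Ck\rho_n^2$.

For $k=u$, take $G=\Gamma$. Then $\Gamma\T\hM\Gamma_0=\Gamma\T(\hM-M)\Gamma_0=O_p(n^{-1/2})$, so $\widehat K=O_p(n^{-1})$, and $\widehat R=o_p(\rho_n^2)$ by \eqref{cond}. Also $\widehat S^{-1}=\Gamma_0\T\hM^{-1}\Gamma_0=O_p(1)$. Lemma~\ref{lem:det} gives
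\[
d_u\le D_n(\Gamma)\le\tr(\widehat S^{-1}\widehat R)=o_p(\rho_n^2).
\]

For $k>u$ we have $d_k\ge0$. The criterion at $k$ therefore exceeds that at $u$ by at least $C\rho_n^2-d_u$, which is positive with probability tending to one.

For $k<u$, the function $D(G)$ is jointly continuous in $(M,U,G)$, and $G$ ranges over a compact set. Its minimum over $G$ is thus continuous in $(M,U)$, and is positive at the true pair by Lemma~\ref{lem:det}. So $d_k$ converges in probability to a positive constant, while $d_u+Cu\rho_n^2$ converges to zero.

As there are finitely many $k$, the unique minimizer is $u$ with probability tending to one.
\end{proof}

\section{Proof for Corollary \ref{cy:plug}}

\begin{proof}
Take $G=\widetilde\Gamma_u$. By \eqref{angle} and \eqref{cond}, $G_0\T\hU G_0=o_p(\rho_n^2)$. Writing $M=\Gamma\Omega\Gamma\T+\Gamma_0\Omega_0\Gamma_0\T$, we also get $G\T MG_0=O_p(n^{-1/2})$ from \eqref{angle}, so $\widehat K=O_p(n^{-1})$. Hence $D_n(\widetilde\Gamma_u)=o_p(\rho_n^2)$. Since $D_n(\widetilde\Gamma_k)\ge d_k$ for all $k$, the rest of the previous proof applies.
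\end{proof}

\section{Proof for Lemma \ref{lem:step}}

\begin{proof}
Put $b=w\T(A+V)^{-1}w$, so that $e^v=ab$. The Cauchy--Schwarz inequality gives $b\ge1/(a+w\T Vw)$. Hence $v\ge-\log(1+w\T Vw/a)\ge-w\T Vw/a$.

Let $z_i$ be an orthonormal basis of eigenvectors of $A+V$, with eigenvalues $\lambda_i$. Evaluating the objective at $z_i$ gives $v\le\log(1-z_i\T Vz_i/\lambda_i)\le-z_i\T Vz_i/\lambda_i$. Multiplying by $\lambda_i$ and summing completes \eqref{stepbounds}.

The Lagrange condition is $Aw/a+(A+V)^{-1}w/b=\mu w$, and the inner product with $w$ shows that $\mu=2$. Multiplying by $a(A+V)$, we obtain
\begin{equation}\label{lagrange}
(A+V)(A-2aI)w+(a/b)w=0.
\end{equation}
Since $a/b=a^2e^{-v}$, this is \eqref{stat}.
\end{proof}

\section{Proof for Theorem \ref{thm:1D}}\label{app:thm2}

\begin{proof}
Suppose that $(M,U)$ is regular. The increments of \eqref{1D} are $\hv_k+C\rho_n^2$. It is enough to show that, with probability tending to one, they are negative for $k<u$ and positive for $k\ge u$.

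\emph{Step 1: there is $\delta>0$ such that $\Pr(\hv_k\le-\delta\text{ for all }k<u)\to1$.}
We claim that, for some $\delta$, these inequalities hold along every path of every pair within distance $\delta$ of $(M,U)$. If not, compactness of the orthogonal group gives pairs converging to $(M,U)$, with convergent paths, such that $\liminf v_k\ge0$ for some fixed $k<u$. With the completions $G_{0j}=(g_{j+1},\dots,g_p)$, being a path means that $\phi_j(e_1)\le\phi_j(w)$ for all $j$ and all unit $w$, where $e_1$ is the first coordinate vector. These inequalities pass to the limit. The limit is therefore a path for $(M,U)$ with $v_k\ge0$. By \eqref{stepbounds} it has $U_k=0$, contrary to regularity.

\emph{Step 2: with $Q=\Gamma_0\Gamma_0\T$, we have $Q\hG_k=O_p(n^{-1/2})$ for $k\le u$.}
There is nothing to prove for $k=0$. Assume the claim for some $k<u$, and put
\[
\Pi=I-\hG_k\hG_k\T,\quad A=\Pi\hM\Pi,\quad V=\Pi\hU\Pi,\quad g=\hg_{k+1},\quad a=g\T\hM g.
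\]
Apply \eqref{stat} to $(\hM_k,\hU_k)$ and multiply by $\hG_{0k}$. Since $\hG_{0k}\hM_k=A\hG_{0k}$ and $\hG_{0k}\hU_k=V\hG_{0k}$, this gives $Hg=V(2aI-A)g$, where $H=(A-aI)^2+a^2(e^{-\hv_k}-1)I$. Consequently
\begin{equation}\label{comm}
HQg=(HQ-QH)g+QV(2aI-A)g.
\end{equation}
We have $MQ=QM$ and $QU=0$, and $\Pi Q-Q\Pi=O_p(n^{-1/2})$ by the induction hypothesis. Hence $AQ-QA$, $HQ-QH$ and $QV$ are all $O_p(n^{-1/2})$, and so is the right side of \eqref{comm}. By Step 1, $H\ge\lambda_{\min}(\hM)^2(e^\delta-1)I$ with probability tending to one. Thus $Qg=O_p(n^{-1/2})$.

\emph{Step 3: $\hv_k=o_p(\rho_n^2)$ for $k\ge u$.}
The unit vector $\hg_{k+1}$ lies in $\spn(\hG_{0u})$. So \eqref{stepbounds} gives
\[
0\le-\hv_k\le\|\hU^{1/2}\hG_{0u}\|^2/\lambda_{\min}(\hM),
\]
and the right side is $o_p(\rho_n^2)$ by \eqref{angle}, \eqref{cond} and Step 2. Steps 1 and 3 give the required signs.

If $(M,U)$ is not regular, take a path with $U_k=0$ for some $k<u$. Then $U_j=0$, and hence $v_j=0$, for all $j\ge k$. On this path the criterion increases strictly from $k$ onward, so $\uD\le k$.
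\end{proof}

\section{Proof for Proposition \ref{pn:nec}}

\begin{proof}
We may assume $u<p$. By \eqref{angle}, it suffices to find a random semi-orthogonal $G\in\mathbb R^{p\times u}$ for which $\hU^{1/2}G_0$ and $G_0\T\Gamma$ are both $o_p(\rho_n)$.

For the FG criterion take $G=\widehat\Gamma_u$. Since $d_p=0$, the event $\uFG=u$ implies $d_u\le Cp\rho_n^2$. As $C$ is arbitrary, $d_u=o_p(\rho_n^2)$. The lower bound in \eqref{bounds}, with $\widehat S\le\lambda_{\max}(\hM)I$, gives $\tr(\widehat R)=o_p(\rho_n^2)$. Hence $\hU^{1/2}G_0$ and $G_0\T\hM G$ are $o_p(\rho_n)$. So are $G_0\T U$ and $G_0\T MG$, because $n^{-1/2}=o(\rho_n)$. The recursion
\[
G_0\T M^{j+1}U=(G_0\T MG)\,G\T M^jU+(G_0\T MG_0)\,G_0\T M^jU
\]
now gives $G_0\T M^jU=o_p(\rho_n)$ for every $j$. By the Cayley--Hamilton theorem, the columns of $U,MU,\dots,M^{p-1}U$ span $\calE$; this is the familiar Krylov description of the envelope \citep{CHS}. Thus $G_0\T\Gamma=o_p(\rho_n)$.

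For the 1D criterion take $G=\hG_u$. Steps 1 and 2 of Appendix~\ref{app:thm2} did not use \eqref{cond}, so $G_0\T\Gamma=O_p(n^{-1/2})$. The event $\uD=u$ implies $0\le-\hv_u\le C\rho_n^2$, so $\hv_u=o_p(\rho_n^2)$. The upper bound in \eqref{stepbounds} then gives $\tr(G_0\T\hU G_0)=o_p(\rho_n^2)$.
\end{proof}

\section{Proof for Proposition \ref{pn:gen}}

\begin{proof}
If $U_k=0$, then $\spn(U)\subseteq\spn(G_k)$, so $k\ge\operatorname{rank}(U)$. This proves the first claim.

For $d\ge1$, let $Z_d$ be the set of $(\Omega,\eta)$, with $\Omega>0$ of order $d$ and $\eta\in\mathbb R^{d\times q}$, such that some path for $(\Omega,\eta\eta\T)$ has $U_k=0$ with $k<d$. Suppose that $(M,\theta\theta\T)$ is not regular. Take an offending path and the least $k<u$ with $U_k=0$. At each earlier step, \eqref{comm} with $\hM=M$ and $\hU=U$ has $H>0$ and, by induction, a zero right side. So $g_1,\dots,g_k\in\calE$. Since $\calE$ reduces both $M$ and $M+U$, the vectors $\Gamma\T g_1,\dots,\Gamma\T g_k$ begin a path for $(\Gamma\T M\Gamma,\Gamma\T U\Gamma)$. Hence $(\Gamma\T M\Gamma,\Gamma\T\theta)\in Z_u$.

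To show that $Z_d$ is null, we use three standard facts on semialgebraic sets \citep{BCR}. Sets defined by polynomial inequalities and quantifiers are semialgebraic. If a semialgebraic surjection $X\to Y$ has fibres of dimension at most $s$, then $\dim Y\le\dim X\le\dim Y+s$. A semialgebraic set of less than full dimension is null. Because $\exp(\phi_k)$ is rational, $Z_d$ is semialgebraic. We prove by induction that $\dim Z_d<\nu_d$, where $\nu_d=d(d+1)/2+dq$. This is clear for $Z_1=\{\eta=0\}$.

For $d\ge2$, take a point of $Z_d$ and an offending path. Choose $G_{01}$ as a semialgebraic function of $g_1$, for instance by a Householder reflection. In the basis $(g_1,G_{01})$, write
\[
\Omega=\begin{pmatrix}a&m\T\\ m&\Omega_1\end{pmatrix},\qquad
\eta=\begin{pmatrix}t\T\\ \eta_1\end{pmatrix},\qquad N=\Omega_1+\eta_1\eta_1\T.
\]
Then $(\Omega_1,\eta_1)\in Z_{d-1}$, and the last $d-1$ rows of \eqref{lagrange} read $(N-aI)m=a\eta_1t$.

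Fix the nullity $r$ of $N-aI$. Given $(\Omega_1,\eta_1,t)$, the possible $(a,m)$ form a set of dimension at most $\max(1,r)$. Indeed, if $r=0$ then $a$ determines $m$. Otherwise $a$ has finitely many values, each confining $m$ to an affine space of dimension $r$.

On the other hand, $(\Omega_1,\eta_1)$ lies in a set of codimension at least $\max(1,r)$. For $r\le1$ this is the induction hypothesis. For $r\ge2$ it holds because the symmetric matrices with an eigenvalue of multiplicity $r$ have codimension $r(r+1)/2-1\ge r$. This classical count \citep{vNW} follows by specifying the eigenvalue, its eigenspace, and the matrix on the orthogonal complement.

Adding $q$ parameters for $t$ and $d-1$ for $g_1$, we find $\dim Z_d\le\nu_{d-1}+q+d-1=\nu_d-1$.
\end{proof}

\end{document}
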